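# The Light Lost by the Non-Local Means Poisson Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Grama and Liu analysed their Non-Local Means Poisson Filter in a sample-split form. We show that the unsplit two-step algorithm used in practice loses light, and we determine how much. Let the image be constant and the bandwidth parameter fixed, and let the patch, of $m$ pixels, grow in proportion to the search window. The expected loss per pixel has exact order $m^{-1/2}$ for their multiscale kernel. For the rectangular kernel the order is $m^{-1}$ when the patch-to-window ratio is below $2$, and $m^{-3/2}$ from ratio $2$ on. No linear smoothing that preserves constants reduces this loss. With the classical weights and the rectangular kernel, by contrast, the flux error has exact order $m^{-k}$ for all but finitely many ratios in $[k,k+1)$. On Hölder images bounded away from zero, the best Mean Square Error of these two-step filters is of the order of the minimax rate plus the squared flux error. This last result assumes windows and patches of polynomial size, at most of the order of the optimal smoothing window.

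**Keywords:** Non-Local Means · Poisson noise · Flux conservation · Mean Square Error · Lower bound

## 1 Introduction

A photon counter records at each pixel a Poisson variable whose mean is the brightness of the scene. In astronomy and microscopy the restored image is also a measurement: its values are added over a region to give the flux of a source. Random errors average out in such a sum, but a systematic loss of light does not. Flux preservation is therefore a design goal for denoisers, see for example Chen et al. (2026 [4]).

Nonlinear operations on skewed data tend to shift the mean. Mäkitalo and Foi (2011 [14]) correct such a shift for the Anscombe transformation, and Lee et al. (2009 [13]) correct it for the sigma filter under speckle noise. Milanfar (2013 [16]) makes the matrix of a filter doubly stochastic, which conserves the total brightness but changes the filter.

The Non-Local Means Filter of Buades, Coll and Morel (2005 [3]) averages pixels with similar patches. For Gaussian noise, its risk near edges was studied by Arias-Castro, Salmon and Willett (2012 [1]) and by Maleki, Narayan and Baraniuk (2012 [15]). Its bias due to image structure was studied by Duval, Aujol and Gousseau (2011 [8]), and its attraction to the noisy reference patch by Frosio and Kautz (2017 [9]). On a constant image with symmetric noise the filter is exactly unbiased, so the question studied here does not arise for Gaussian noise.

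Poisson versions were given by Deledalle, Tupin and Denis (2010 [6]) and by Jin, Grama and Liu (2013 [11]). The latter subtract a variance estimate from the patch distance, take the positive part, and smooth the output in a second step. They state the optimal rate $n^{-\beta/(\beta+1)}$, for $n$ pixels and Hölder exponent $\beta$, for a version whose weights are independent of the averaged counts. That version is also unbiased on constant images.

In this paper we determine how far that rate extends to the two-step algorithm itself, with a fixed bandwidth parameter. The answer depends only on the bias on constant images, which we call the flux defect. To our knowledge its order was not known for Non-Local Means.

For patches proportional to the search window, the defect of the Poisson filter has order $m^{-1/2}$, $m^{-1}$ or $m^{-3/2}$, according to the kernel and the ratio. In particular, with the kernel used in the experiments of [11], the optimal rate needs patches as large in order as the optimal search window, however the output is smoothed. We then show that the obstruction is not inherent in Non-Local Means. With the classical weights and rectangular patches $k$ times wider than the window, the defect cancels to order $m^{-k}$.

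Section 2 computes the defect of the Poisson filter. Section 3 gives the high-order construction and the rates of convergence. Section 4 treats faint images with fixed parameters. The proofs are collected in Section 6.

## 2 The flux defect

### 2.1 Some notations

We observe independent Poisson variables $Y(x)$ with means $f(x)$, for $x\in\mathbf I=\{1,\dots,N\}^2$, and put $n=N^2$. Distances are measured in pixels with the supremum norm $|\cdot|$. Fix $0<\beta\le1$, $L>0$ and $0<\gamma<\Gamma$, and let
$$\mathcal F=\{f:\ \gamma\le f\le\Gamma,\ \ |f(x)-f(y)|\le L(|x-y|/N)^\beta\}.$$

The search window is $\mathbf U=\{v\in\mathbb Z^2:|v|\le r\}$, of size $M=(2r+1)^2$. The patch is $\{|y|\le s\}$, of size $m=(2s+1)^2$. Here $r,s\ge1$; in the notation of [11], $r=Nh$ and $s=N\eta$.

A kernel $\kappa$ is an even probability vector on the patch, maximal at $0$ and extended by zero. The multiscale and rectangular kernels of [11], normalized, are
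$$\kappa_0(y)=\frac1s\sum_{j=\max(1,|y|)}^{s}\frac1{(2j+1)^2},\qquad \kappa_{\rm rect}(y)=\frac1m\mathbf 1\{|y|\le s\}.$$

Unless stated otherwise, constants may depend on the fixed parameters but not on $n,m,M$. Asymptotic statements are uniform in the intensity $\lambda\in[\gamma,\Gamma]$.

### 2.2 The two-step algorithm

We consider only pixels $x$ whose windows and patches lie inside $\mathbf I$. For $v\in\mathbf U$ put
$$D(v)=\sum_y\kappa(y)\big(Y(x+y)-Y(x+y+v)\big)^2,\qquad \overline Y=\frac1M\sum_{v\in\mathbf U}Y(x+v).$$
The first step is
$$\widehat f_1(x)=\sum_{v\in\mathbf U}w(v)Y(x+v),\qquad w(v)=\frac{e^{-\varphi(v)}}{\sum_{u\in\mathbf U}e^{-\varphi(u)}},$$
with one of the exponents
$$\textbf{(P)}\quad\varphi(v)=\frac{(D(v)-2\overline Y)^+}{\mu\sqrt{\overline Y}},\qquad\qquad\textbf{(C)}\quad\varphi(v)=\frac{D(v)}{H^2}.$$

The weights (C) are the classical ones. The weights (P) are those of the algorithm in [11, Section 4.1]. We read its variance term as twice the observed window mean, as in the split estimator of that paper, and set $\widehat f_1=0$ when $\overline Y=0$. The parameters $\mu$ and $H$ are fixed unless stated otherwise.

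The second step is a smoothing
$$\widehat f_G(x_0)=\sum_vG(v)\widehat f_1(x_0+v),$$
where the $G(v)$ are deterministic real numbers with sum one. In [11], $G$ is a truncated Gaussian, applied when a local mean of $\widehat f_1$ is below $15$. We call this condition the brightness test.

The *flux defect* is the bias on the constant image $f\equiv\lambda$:
$$b(\lambda)=\mathbb E_\lambda\widehat f_1(x)-\lambda .$$
It does not depend on $x$, so every smoothing inherits it:
$$\mathbb E_\lambda\widehat f_G(x_0)-\lambda=b(\lambda).\tag{1}$$

### 2.3 Flux defect of the Poisson filter

We let $m\to\infty$ and assume that, for some fixed $a\in(0,1)$,
$$m^a\le M\le m^{1/a},\qquad\kappa(0)\le m^{-a},\qquad\kappa(0)=o(\|\kappa\|_2).\tag{A}$$
The conditions on the kernel hold for $\kappa_{\rm rect}$. They also hold for $\kappa_0$, with $a<1/2$. Indeed $\kappa_0(0)\sim(\pi^2/8-1)/s$, and the limit of $\kappa_0(y)/\kappa_0(0)$ is of order $1/(1+|y|)$, which is not square summable.

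**Theorem 1.** *For the weights (P), under (A),*
$$b(\lambda)=-\frac{\sqrt\lambda}{2\mu}\Big(\kappa(0)-\frac1{M^2}\sum_{x,u\in\mathbf U}\kappa(x-u)\Big)+o(\kappa(0)).\tag{2}$$
*In particular, for $\kappa_0$,*
$$b(\lambda)\sim-\frac{\pi^2-8}{8\mu}\sqrt{\frac\lambda m},$$
*and for $\kappa_{\rm rect}$ with $s/r\to\varrho\in(0,2)$ we have $-b(\lambda)\asymp m^{-1}$.*

The proof is in Section 6.2. On average, a photon makes its own patch less similar to the others, and so lowers its own weight.

The bracket in (2) is nonnegative. It vanishes exactly when $\kappa$ is constant on $\{|y|\le2r\}$. The next theorem shows that light is lost even for such rectangular patches.

**Theorem 2.** *For the weights (P) and the kernel $\kappa_{\rm rect}$, let $r\to\infty$ with $2r\le s=O(r)$. Then $b(\lambda)<0$ for large $r$, and*
$$-b(\lambda)\asymp m^{-3/2}.$$

The proof is in Section 6.3. It shows that this loss comes from the two features that distinguish (P) from (C), the subtraction of $2\overline Y$ and the positive part.

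## 3 Filters with a flux defect of high order

### 3.1 Construction

We keep the rectangular kernel and return to the weights (C). For an integer $k\ge1$ and $\varrho\in[k,k+1)$ define
$$c_k(\varrho)=\sum_{\mathcal P}(-1)^{j-1}(j-1)!\,2^{k+j-3}\,q_{\mathcal P}(2-q_{\mathcal P}),\qquad q_{\mathcal P}=\frac{(k+1-\varrho)^j}{2^{j-1}\,j!\,\prod_{B\in\mathcal P}\operatorname{card}B}.\tag{3}$$
The sum runs over the partitions $\mathcal P$ of $\{0,\dots,k\}$ that separate $0$ from $k$, and $j$ is the number of blocks.

**Theorem 3.** *Take the weights (C) and the kernel $\kappa_{\rm rect}$, with $s\ge kr$.*

*(i) For all $r\ge1$, $H>0$ and $0<\lambda\le\Gamma$,*
$$|b(\lambda)|\le C\,\frac{(\ln m)^{2k+1}}{(mH^2)^k},$$
*where $C$ depends only on $k$ and $\Gamma$.*

*(ii) If $H$ is fixed, $r\to\infty$ and $s/r\to\varrho\in[k,k+1)$, then*
$$b(\lambda)=\big(c_k(\varrho)+o(1)\big)\Big(\frac{\lambda}{mH^2}\Big)^k .$$
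*The function $c_k$ has at most $2k$ zeros in $[k,k+1)$.*

The proof is in Section 6.4. The order of the defect thus jumps at each integer ratio. For example, with $t=3-\varrho$,
$$c_2(\varrho)=-t^2+\tfrac23t^3+\tfrac1{16}t^4-\tfrac1{72}t^6<0,\qquad c_2(2)=-\tfrac{41}{144}.$$

### 3.2 Convergence theorem for the two-step filters

Let $d_n=n^{\beta/(2\beta+2)}$. This is the order, in pixels, of the optimal window radius of [11].

**Theorem 4.** *Let $x_0$ be a central pixel of $\mathbf I$. Take the weights (P) or (C) and the kernel $\kappa_0$ or $\kappa_{\rm rect}$. Assume that $n^c\le r,s\le Cd_n$ for some fixed $c,C>0$. Then*
$$\inf_G\ \sup_{f\in\mathcal F}\ \mathbb E\big(\widehat f_G(x_0)-f(x_0)\big)^2\ \asymp\ n^{-\frac\beta{\beta+1}}+\sup_{\gamma\le\lambda\le\Gamma}b(\lambda)^2 .$$
*This order is attained by the Gaussian smoothing with radius and standard deviation $\lceil d_n\rceil$. If $\Gamma<15$, the same holds when $G$ ranges over Gaussian smoothings applied under the brightness test.*

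The proof is in Section 6.5. Under these hypotheses, Theorems 1–3 give the following table.

| Weights and kernel | Patch and window | Order of the defect | Optimal rate if and only if |
|---|---|---|---|
| (P), $\kappa_0$ | any | $m^{-1/2}$ | $m\gtrsim d_n^{2}$ |
| (P), $\kappa_{\rm rect}$ | $s/r\to\varrho\in(0,2)$ | $m^{-1}$ | $m\gtrsim d_n$ |
| (P), $\kappa_{\rm rect}$ | $2r\le s=O(r)$ | $m^{-3/2}$ | $m\gtrsim d_n^{2/3}$ |
| (C), $\kappa_{\rm rect}$ | as in Theorem 3(ii), $c_k(\varrho)\ne0$ | $m^{-k}$ | $m\gtrsim d_n^{1/k}$ |

The first row is the algorithm of [11]. For $\eta\asymp n^{-\alpha}$ with $\frac1{2\beta+2}<\alpha<\frac12$, its best risk has exact order $n^{-(1-2\alpha)}$. Hence the optimal rate stated there for the split estimator does not extend to the algorithm in this range. It does extend at $\alpha=\frac1{2\beta+2}$.

A linear filter alone is already optimal on $\mathcal F$. The table says when a first step, included for the sake of edges and textures, does no harm in smooth regions.

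## 4 Faint images and a numerical example

When all parameters are fixed and the image is faint, most of the light can disappear. The fraction that survives both steps is
$$\Theta=\lim_{\lambda\to0}\frac{\mathbb E_\lambda\widehat f_G(x_0)}{\lambda}.$$

**Theorem 5.** *For the weights (P) and every $r,s,\kappa,\mu$, the limit exists and*
$$\Theta\ge\frac2{\sqrt M}-\frac1M.$$
*For $\kappa_{\rm rect}$ with $s<r$,*
$$\Theta\le q+\frac{1+(m-1)q^2}{1+(M-m)q},\qquad q=\exp\Big(-\frac{\sqrt M}\mu\Big(\frac1m-\frac2M\Big)^+\Big).\tag{4}$$
*For this kernel, $\inf_\mu\Theta\sim2/\sqrt M$ as $M\to\infty$ with $m$ fixed.*

The proof is in Section 6.6.

For the Galaxy image, [11] uses $M=13\times13$, $m=3\times3$ and $\mu=0.6$. For this patch size $\kappa_0=\kappa_{\rm rect}$, and $q\approx0.1164$. Theorem 5 gives
$$0.14<\Theta<0.18 .$$
With these parameters the algorithm removes more than $82\%$ of the expected light of a sufficiently faint uniform sky. This is close to the worst possible loss for that window.

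## 5 Conclusion

The unsplit Poisson filter has a flux defect that sample splitting hides and that smoothing cannot remove. Under the hypotheses of Theorem 4, this defect is the only obstacle to the optimal rate. With rectangular patches proportional to the window, the Poisson weights cannot bring it below order $m^{-3/2}$, whereas the classical weights reach any prescribed power of $1/m$. We have not determined the exact order when the bandwidth parameter tends to zero, nor at the zeros of $c_k$.

## 6 Appendix: Proofs of the main results

### 6.1 Preliminaries

We put the pixel under study at the origin. For a constant image we extend $Y$ to an i.i.d. field on $\mathbb Z^2$ and write $\epsilon=Y-\lambda$.

An event is *negligible* if its probability is $O(m^{-A})$ for every $A$. The variables we restrict to such events have polynomially bounded $L^2$ norms. By the Cauchy–Schwarz inequality, these events may be added or removed in expectations.

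Let $\nabla_zF=F(Y+\mathbf 1_z)-F(Y)$ be the effect of one more photon at $z$. For $F$ of polynomial growth we use the Mecke identity, the derivative formula and the Poincaré inequality (see [12]):
$$\mathbb E[Y(z)F]=f(z)\,\mathbb EF(Y+\mathbf 1_z),\qquad\frac{\partial\,\mathbb EF}{\partial f(z)}=\mathbb E\nabla_zF,\qquad\operatorname{Var}F\le\sum_zf(z)\,\mathbb E(\nabla_zF)^2.\tag{5}$$
Put $\Delta^z(u)=\nabla_zD(u)$. Then $\Delta^z(0)=0$, and for $u\ne0$,
$$\Delta^z(u)=\kappa(z)\big(1+2Y(z)-2Y(z+u)\big)+\kappa(z-u)\big(1+2Y(z)-2Y(z-u)\big).\tag{6}$$

**Lemma 1.** *Assume (A) and $f\le\Gamma$, and put $\delta=m^{-a/3}$. Let $\Omega$ be the event on which*
$$\max_{|y|\le4(r+s)}Y(y)\le\ln m,\qquad|\overline Y-\mathbb E\overline Y|\le\delta,\qquad\max_{u\in\mathbf U}|D(u)-\mathbb ED(u)|\le\delta .$$
*Then the complement of $\Omega$ is negligible.*

*Proof.* For large $m$ we have $\mathbb P(Y(y)>\ln m)\le(e\Gamma/\ln m)^{\ln m}$. For $u\neq0$, taking alternate points on each line $y+\mathbb Zu$ splits $D(u)$ into two sums of independent terms. Rosenthal's inequality gives $\|D(u)-\mathbb ED(u)\|_p\le C_p\|\kappa\|_2\le C_pm^{-a/2}$ for every $p\ge2$. The bound $C_pm^{-a/2}$ holds for $\overline Y$ too. Markov's inequality and a union bound finish the proof. ∎

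**Lemma 2.** *Assume (A) and $f\equiv\lambda$. For $u\in\mathbf U\setminus\{0\}$ let $X_u=D(u)-2\overline Y-2/M$ and $k_u(z)=\kappa(z)+\kappa(z-u)$. The variance of $X_u$ is*
$$\sigma_u^2=4\lambda^2\|\kappa\|_2^2+2\lambda^2\|k_u\|_2^2+\lambda\big\|k_u-\tfrac2M\mathbf 1_{\mathbf U}\big\|_2^2\ \asymp\ \|\kappa\|_2^2+\tfrac1M.\tag{7}$$
*With $\Phi$ the standard normal distribution function,*
$$\sup_t\big|\mathbb P(X_u\le t)-\Phi(t/\sigma_u)\big|\le C\,\frac{\kappa(0)+1/M}{\sigma_u}=o(1).\tag{8}$$

*Proof.* We have
$$X_u-\mathbb EX_u=-2\sum_y\kappa(y)\epsilon(y)\epsilon(y+u)+\sum_zk_u(z)\big(\epsilon(z)^2-\epsilon(z)-\lambda\big)+\sum_z\big(k_u(z)-\tfrac2M\mathbf 1_{\mathbf U}(z)\big)\epsilon(z).\tag{9}$$
All terms are orthogonal, and the three kinds of random factors have variances $\lambda^2$, $2\lambda^2$ and $\lambda$. Since $\|k_u\|_2\le2\|\kappa\|_2$, this gives (7).

Also $X_u=-2/M+\sum_y\zeta_y$, where
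$$\zeta_y=\kappa(y)\big(Y(y)-Y(y+u)\big)^2-\tfrac2M\mathbf 1_{\mathbf U}(y)Y(y).$$
Listed line by line, the $\zeta_y$ form a $1$-dependent sequence. We use the following result of Chen and Shao [5]. For a centred $1$-dependent sequence whose sum has variance one, the Kolmogorov distance from the sum to the normal law is at most an absolute constant times the sum of the third absolute moments.

Here $\sum_y\mathbb E|\zeta_y-\mathbb E\zeta_y|^3\le C(\kappa(0)+1/M)\sigma_u^2$ and $\mathbb EX_u=-2/M$. This gives the bound in (8), which tends to zero by (A). ∎

### 6.2 Proof of Theorem 1

For $x\in\mathbf U$, let $w^x$ be the weights computed from $Y+\mathbf 1_x$. Let $w^\circ$ be the weights computed from the distances of $Y$, with $\overline Y$ replaced by $\overline Y+1/M$. By (5), and since $w^\circ$ sums to one,
$$b(\lambda)=\lambda\sum_{x\in\mathbf U}\mathbb E\big[w^x(x)-w^\circ(x)\big].$$

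Put $\tau=1/(\mu\sqrt{\overline Y+1/M})$ and $\tau_0=1/(\mu\sqrt\lambda)$. The exponents of $w^x$ and $w^\circ$ differ by
$$g^x(u)=\tau\big[(X_u+\Delta^x(u))^+-X_u^+\big]\quad(u\ne0),\qquad g^x(0)=0 .$$
On $\Omega$ we have $|g^x(u)|\le C\kappa(0)\ln m$. Therefore
$$w^x(x)=\frac{w^\circ(x)e^{-g^x(x)}}{\sum_uw^\circ(u)e^{-g^x(u)}}=w^\circ(x)\Big[1-g^x(x)+\sum_uw^\circ(u)g^x(u)+O(\kappa(0)^2\ln^2m)\Big].$$
Sum over $x$ and use $\sum_xw^\circ(x)g^x(x)=\sum_{x,u}w^\circ(x)w^\circ(u)g^u(u)$. We get
$$b(\lambda)=-\frac\lambda{M^2}\sum_{x\in\mathbf U}\sum_{u\in\mathbf U\setminus\{0\}}\mathbb E[KQ;\Omega]+O(\kappa(0)^2\ln^2m),\tag{10}$$
where, abbreviating $X=X_u$ and $\Delta^y=\Delta^y(u)$,
$$K=M^2w^\circ(x)w^\circ(u)\,\tau,\qquad Q=(X+\Delta^u)^+-(X+\Delta^x)^+ .$$
On $\Omega$ all exponents of $w^\circ$ are $O(\delta)$, so $K=\tau_0+O(\delta)$. Hence $\mathbb E[KQ;\Omega]=\tau_0\,\mathbb EQ+o(\kappa(0))$.

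Let a prime denote a quantity computed after setting the counts at $0,u,2u,x,x\pm u$ to zero. Primed quantities are independent of $(\Delta^u,\Delta^x)$. Put $R=|X-X'|+|\Delta^u|+|\Delta^x|$. If $|X|>R$, then $X'$, $X+\Delta^u$ and $X+\Delta^x$ have the same sign. Thus
$$\big|Q-(\Delta^u-\Delta^x)\mathbf 1\{X'>0\}\big|\le|\Delta^u-\Delta^x|\,\mathbf 1\{|X|\le R\}.\tag{11}$$

Now $\mathbb ER\le C(\kappa(0)+1/M)=o(\sigma_u)$. By (8), $\mathbb P(|X|\le R)\to0$ and $\mathbb P(X'>0)\to1/2$, uniformly in $x$ and $u$. From (6), (11) and the Cauchy–Schwarz inequality,
$$\mathbb EQ=\tfrac12\big(\kappa(u)+\kappa(0)-\kappa(x)-\kappa(x-u)\big)+o(\kappa(0)).$$
Averaging over $x$ and $u$ in (10) gives (2).

For $\kappa_0$ we have $\kappa_0(y)\le C\kappa_0(0)/(1+|y|)$, so the double average in (2) is $o(\kappa_0(0))$. Also $\kappa_0(0)\sim(\pi^2-8)/(4\sqrt m)$. For $\kappa_{\rm rect}$, the bracket in (2) is $1/m$ times the proportion of pairs with $|x-u|>s$. This proportion has a positive limit when $\varrho<2$. ∎

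### 6.3 Proof of Theorem 2

Here $M\asymp m$, condition (A) holds with $a=1/2$, and $\sigma_u\asymp m^{-1/2}$. We write $\widetilde O$ for bounds up to powers of $\ln m$, and put $\ell=2/m$. Since $s\ge2r$, for every $y\in\mathbf U$,
$$\Delta^y=\ell\,\big(1+2Y(y)-Y(y+u)-Y(y-u)\big).\tag{12}$$
So $\Delta^u$ and $\Delta^x$ have the same law, carried by $\ell\mathbb Z$.

*Step 1: removing $K$.* On $\Omega$, both $R$ and $|K-K'|$ are $O(m^{-1}\ln^2m)$. By (8), the right side of (11) has expectation $O(m^{-3/2}\ln^3m)$. The variable $(\Delta^u-\Delta^x)\mathbf 1\{X'>0\}$ is centred, and it remains centred when multiplied by a bounded primed quantity. In particular,
$$|\mathbb EQ|\le Cm^{-3/2}\ln^3m.\tag{13}$$

Let $K^*$ be $K'-\tau_0$ clipped to $[-C\delta,C\delta]$, with $C$ large. On $\Omega$ we have $K-\tau_0=K^*+\widetilde O(m^{-1})$. Hence
$$\mathbb E[(K-\tau_0)Q;\Omega]=\widetilde O(m^{-2})+\widetilde O(\delta m^{-3/2})=o(m^{-3/2}).$$
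Thus (10) becomes
$$b(\lambda)=-\frac{\lambda\tau_0}{M^2}\sum_{x}\sum_{u\neq0}\mathbb EQ+o(m^{-3/2}).\tag{14}$$
By (13), the shifts with $|u|\le r/\ln^2m$ contribute $o(m^{-3/2})$. We now fix a larger $u$.

*Step 2: a local limit estimate.* We combine a normal approximation with a smoothness bound, a standard route to local limit theorems (see [17]).

Write $X=X''+\zeta$, where $\zeta$ is the sum of the $\zeta_y$ over the union of the lines $\mathbb Zu$ and $x+\mathbb Zu$. Then $X''$ is independent of $(\zeta,\Delta^u,\Delta^x)$. The lines contain $O(\ln^2m)$ points of the patch, so $\zeta=\widetilde O(m^{-1})$ on $\Omega$. By (8),
$$\sup_t|\mathbb P(X''\le t)-\Phi(t/\sigma_u)|=\widetilde O(m^{-1/2}).\tag{15}$$
Let $P(t)=\mathbb P(t-\ell<X''\le t)$. We claim that
$$|P(t+\ell)-P(t)|\le C/m.\tag{16}$$

At least $9m/16$ points $z$ have both $z$ and $z-u$ in the patch, while $M\le(1/4+o(1))m$. So we can choose at least $m/10$ such points, outside $\mathbf U$ and off the two lines, no two of which differ by $u$. Call a chosen point *active* if $Y(z\pm u)=0$ and $Y(z)\le1$. By Chebyshev's inequality, at least $cm$ points are active, except with probability $O(1/m)$.

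Given the active set and all counts outside it, $X''$ is a constant plus $\ell$ times a binomial variable with success probability $\lambda/(1+\lambda)$. With $j$ trials, consecutive binomial probabilities differ by at most $\int|\theta|e^{-cj\theta^2}d\theta\le C/j$, by Fourier inversion. This proves (16).

Average $P$ over $\lceil m^{1/4}\rceil$ consecutive intervals and use (15) and (16). For $|t|\le m^{-3/4}$ this gives
$$P(t)/\ell=p_u+\widetilde O(m^{1/4}),\qquad p_u=\frac1{\sigma_u\sqrt{2\pi}}\asymp\sqrt m.\tag{17}$$

*Step 3: computing $\mathbb EQ$.* Let $W$ be uniform on $[0,\ell]$ and independent of $Y$. Put $\Psi(t)=\mathbb E(X''+t)^+$ and $\Pi(t)=\mathbb P(X''+W>-t)$. Then $\Psi(t+\ell)-\Psi(t)=\ell\,\Pi(t)$, and $X''+W$ has density $P/\ell$. By (17), if $\Delta\in\ell\mathbb Z$ and both $\zeta$ and $\Delta$ are $\widetilde O(m^{-1})$, then
$$\Psi(\zeta+\Delta)-\Psi(\zeta)=\Pi(0)\Delta+p_u\Delta\Big(\zeta+\frac{\Delta-\ell}2\Big)+\widetilde O(m^{-7/4}).$$
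Apply this to $\Delta^u$ and $\Delta^x$, subtract, and take expectations. The terms without $\zeta$ cancel, so
$$\mathbb EQ=p_u\operatorname{Cov}(X,\Delta^u-\Delta^x)+\widetilde O(m^{-7/4}).$$

By (9), $\operatorname{Cov}(X,Y(z))=\lambda\big(k_u(z)-\frac2M\mathbf 1_{\mathbf U}(z)\big)$. Together with (12), this gives, for $y\in\mathbf U$,
$$\operatorname{Cov}(X,\Delta^y)=\frac{2\lambda}m\Big[\frac1m\mathbf 1\{|y-2u|>s\}-\frac2M\mathbf 1\{|y+u|>r\}-\frac2M\mathbf 1\{|y-u|>r\}\Big].$$
Substituting in (14), and restoring the small shifts at a cost $o(m^{-3/2})$, we obtain
$$b(\lambda)=-\frac{4\lambda^2\tau_0}{mM}\cdot\frac1{M^2}\sum_x\sum_{u\ne0}p_u(\chi_1-\chi_2)+o(m^{-3/2}),\tag{18}$$
where
$$\chi_1=\mathbf 1\{|x+u|>r\}+\mathbf 1\{|x-u|>r\},\qquad\chi_2=\mathbf 1\{|2u|>r\}+\frac M{2m}\mathbf 1\{|x-2u|>s\}.$$

*Step 4: the sign.* The average of $\chi_1$ tends to $7/8$. The proportion of shifts with $|2u|>r$ tends to $3/4$. The proportion of pairs with $|x-2u|>2r$ tends to $15/64<1/4$. Hence the average of $\chi_2$ is at most $\frac34+\frac18\cdot\frac14=\frac{25}{32}$ for large $r$.

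Put $\theta_u=m\|k_u\|_2^2$, which lies in $[25/8,4]$. Formula (7) reads
$$m\sigma_u^2=\lambda^2(2\theta_u+4)+\lambda(\theta_u+4m/M-8).$$
Since $m/M\ge4-o(1)$, we get $\max_u\sigma_u^2/\min_u\sigma_u^2\le48/41+o(1)$. So $\max_up_u\le\frac{11}{10}\min_up_u$ for large $r$.

Finally, $\frac78-\frac{11}{10}\cdot\frac{25}{32}=\frac1{64}>0$. The average in (18) is therefore positive and of order $\sqrt m$. ∎

### 6.4 Proof of Theorem 3

We exchange counts across a point reflection, as in the cluster algorithms of Dress and Krauth [7] and of Heringa and Blöte [10]. The resulting random signs are then expanded along walks, in the spirit of Brydges, Fröhlich and Spencer [2].

Put $\tau=H^{-2}$ and $F_v(D)=e^{-\tau D(v)}/\sum_ue^{-\tau D(u)}$. Since the weights sum to one,
$$b(\lambda)=\sum_{v\ne0}\mathbb E\big[F_v(D)(Y(v)-Y(0))\big].$$

*Step 1: random signs.* Fix $v\ne0$. Put $z^*=v-z$ and
$$S(z)=\tfrac12\big(\epsilon(z)+\epsilon(z^*)\big),\qquad A(z)=\tfrac12\big(\epsilon(z)-\epsilon(z^*)\big).$$
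Attach an independent uniform sign $\omega(z)=\omega(z^*)$ to each pair $\{z,z^*\}$, and let $\langle\cdot\rangle$ denote the average over these signs. The field $S+\omega A$ has the law of $\epsilon$.

Let $D_\omega$ be the vector of distances of this field. Expand the squares and use $\omega(z)^2=1$. Then $D_\omega$ is affine in each sign. It therefore extends to a function $D_\xi$ of variables $\xi(z)=\xi(z^*)\in[-1,1]$, with $D_\xi(0)=0$.

For $u\ne0$, collecting the terms that contain $z$ or $z^*$ gives
$$\frac{\partial D_\xi(u)}{\partial\xi(z)}=A(z)\Big\{B_u(z)-\sum_\pm c_u^\pm(z)\,\xi(z\pm u)A(z\pm u)\Big\},\tag{19}$$
where
$$B_u(z)=2[\kappa(z-u)-\kappa(z-v)][S(z)-S(z-u)]+2[\kappa(z)-\kappa(z+u-v)][S(z)-S(z+u)],$$
$$c_u^+(z)=2[\kappa(z)+\kappa(z+u-v)],\qquad c_u^-(z)=2[\kappa(z-u)+\kappa(z-v)].$$
The coefficient $c^\pm_u(z)$ is replaced by $0$ if $z\pm u=z^*$.

*Step 2: expansion along walks.* For a smooth function $F$ and numbers $t(z)=t(z^*)\in[0,1]$, put
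$$T(z,F,t)=A(z)\,\big\langle\omega(z)F(D_{t\omega})\big\rangle.$$
Since $Y(v)-Y(0)=2A(v)$, we have $b(\lambda)=2\sum_{v\ne0}\mathbb E\,T(v,F_v,\mathbf 1)$.

Let $t^\theta$ be $t$ with its value on $\{z,z^*\}$ replaced by $\theta$. Then $T(z,F,t^0)=0$. Differentiating in $\theta$ and using (19), we find
$$T(z,F,t)=A(z)^2\int_0^{t(z)}\sum_{u\ne0}\Big\{B_u(z)\big\langle\partial_uF(D_{t^\theta\omega})\big\rangle-\sum_\pm c_u^\pm(z)\,t^\theta(z\pm u)\,T(z\pm u,\partial_uF,t^\theta)\Big\}\,d\theta.\tag{20}$$
Iterating (20) produces walks $z_0=v$, $z_i=z_{i-1}+e_iu_i$, with $e_i=\pm1$ and $u_i\in\mathbf U\setminus\{0\}$.

At the $j$-th application, with $z=z_{j-1}$, the points $z$, $z-v$ and $z+u-v$ have norm at most $jr$, and $|z-u|\le(j+1)r$. Recall that $s\ge kr$. For $j<k$ we thus have $B_u(z)=0$, and $c_u^\pm(z)=4/m$ unless $z\pm u=z^*$. For $j=k$, with $z_k=z_{k-1}-u_k$,
$$B_{u_k}(z_{k-1})=-\frac2m\mathbf 1\{|z_k|>s\}\big[S(z_{k-1})-S(z_k)\big].\tag{21}$$

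*Step 3: size of the terms.* Put $u_0=v$. Derivatives of $\ln\sum_ue^{-\tau D(u)}$ are joint cumulants, so
$$\partial_{u_1}\cdots\partial_{u_j}F_v=(-\tau)^j\sum_{\mathcal P}(-1)^{\operatorname{card}\mathcal P-1}(\operatorname{card}\mathcal P-1)!\prod_{B\in\mathcal P}F_{u_B}.\tag{22}$$
The sum runs over the partitions of $\{0,\dots,j\}$ such that $u_i$ has a common value $u_B$ on each block $B$.

Let $Z=1+\max_{|y|\le4s}|\epsilon(y)|$ and $j\le k+1$. A term created at the $j$-th application consists of a factor bounded by $Cm^{-j}Z^{2j+1}$, times the derivative (22) at $D_{t\omega}$. It is integrated over $t$ against a measure of mass at most one, and $t$ differs from $\mathbf 1$ only on the pairs of $z_0,\dots,z_{j-1}$. By (19),
$$\|D_{t\omega}-D_\omega\|_\infty\le CZ^2/m.\tag{23}$$

Suppose that $\tau\ln^2m\le m$. On $\{Z\le\ln m\}$, (23) gives $F_u(D_{t\omega})\le CF_u(D_\omega)$ for all $u$. For each $v$, the vector $D_\omega$ has the law of $D$. For each partition, the products $\prod_BF_{u_B}(D)$ sum to one over the choices of the $u_B$. So the total expected size of the terms created at the $j$-th application, summed over $v$, is at most
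$$C(\tau/m)^j(\ln m)^{2j+1}.\tag{24}$$
The event $\{Z>\ln m\}$ does not spoil this bound. There we bound (22) by $C\tau^j$ and use $M^{j+1}\mathbb E[Z^{2j+1};Z>\ln m]\le C$, which holds because $M\le m$.

No term containing $B$ appears before the $k$-th application. So (24) with $j=k$ proves (i) when $\tau\ln^2m\le m$. Otherwise (i) follows from $|b(\lambda)|\le\mathbb EZ\le C\ln m$.

*Step 4: the leading term.* For (ii), apply (20) once more. By (24) with $j=k+1$, only the terms containing (21) remain, up to $o(m^{-k})$.

Put $e_0=1$ and $e_k=-1$, so that $z_k=\sum_{i=0}^ke_iu_i$. If $|z_k|>s\ge kr$, then in some coordinate all $k+1$ steps are nonzero and of the same sign, say positive. In that coordinate $0<z_0<\dots<z_k$, while $z_i^*\le0$. The $2k+2$ points $z_i,z_i^*$ are therefore distinct. It follows that the measure on $t$ has mass one and that all coefficients $c^\pm$ along the walk equal $4/m$.

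Apply Lemma 1 to the field $\lambda+S+\omega A$ and use (23). Off a negligible event, $F_u(D_{t\omega})=(1+O(\delta))/M$ for every $u\ne0$. We may thus replace each $F_{u_B}$ in (22) by $1/M$, at a total cost $O(\delta m^{-k}(\ln m)^{2k+1})$.

Distinct pairs are independent, and
$$\mathbb ES=0,\qquad\mathbb EA^2=\lambda/2,\qquad\mathbb E[A^2S]=\tfrac14\mathbb E\epsilon^3=\lambda/4.$$
Each contributing walk therefore carries the factor
$$2\Big(-\frac4m\Big)^{k-1}\Big(\frac\lambda2\Big)^{k-1}\Big(-\frac2m\Big)\frac\lambda4\,(-\tau)^k=2^{k-1}\Big(\frac{\lambda\tau}m\Big)^k .$$
Let the $V_B$ be independent and uniform on $\mathbf U$. With $\mathcal P$ running over all partitions of $\{0,\dots,k\}$ and $j=\operatorname{card}\mathcal P$, we obtain
$$b(\lambda)=2^{k-1}\Big(\frac{\lambda\tau}m\Big)^k\sum_{\mathcal P}(-1)^{j-1}(j-1)!\sum_{e_1,\dots,e_{k-1}}\mathbb P\Big(\Big|\sum_{B\in\mathcal P}\Big(\sum_{i\in B}e_i\Big)V_B\Big|>s\Big)+o(m^{-k}).$$

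The probability vanishes unless $e$ is constant on each block. Then $\mathcal P$ separates $0$ from $k$, and there are $2^{j-2}$ such choices of signs.

In the limit, each coordinate of $V_B/r$ is a uniform variable $U_B$ on $[-1,1]$. Since $k+1-\varrho\le1$, the event $|\sum_B(\operatorname{card}B)U_B|>\varrho$ consists of two corner simplices, of total probability $q_{\mathcal P}$. The two coordinates are independent, so the probability above tends to $q_{\mathcal P}(2-q_{\mathcal P})$. This gives (3).

Finally, $c_k$ is a polynomial of degree at most $2k+2$ in $k+1-\varrho$. Its lowest term is quadratic and comes from the partitions with two blocks, which all contribute with a negative sign. So $c_k$ has at most $2k$ zeros in $[k,k+1)$. ∎

### 6.5 Proof of Theorem 4

Note that $(d_n/N)^\beta=1/d_n$ and $d_n^{-2}=n^{-\beta/(\beta+1)}$. Condition (A) holds for a small $a$.

*Lower bound.* By (1), the risk is at least $\sup_\lambda b(\lambda)^2$. For the other term, take $f_0\equiv\gamma$ and $f_1(x)=\gamma+LN^{-\beta}(d_n^\beta-|x-x_0|^\beta)^+$. Both lie in $\mathcal F$ for large $n$, and they differ by $L/d_n$ at $x_0$. The Kullback–Leibler divergence of their laws is at most $\sum_x(f_1-f_0)^2/\gamma\le C$. The two-point method [18, Theorem 2.2] bounds the worst-case risk of every estimator below by $cd_n^{-2}$.

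*Upper bound.* Let $G$ be the stated Gaussian smoothing, so that $\|G\|_2^2\le Cd_n^{-2}$. Put $\lambda=f(x_0)$ and $f_t=\lambda+t(f-\lambda)$ for $t\in[0,1]$. On all pixels that enter $\widehat f_G(x_0)$ we have $|f_t-\lambda|\le C/d_n$.

Fix a pixel used by the smoothing, move it to the origin, and work under $f_t$. For both (P) and (C), the exponent $\varphi(u)$ is a bounded Lipschitz function of $(D(u),\overline Y)$ on the region $0\le D(u)\le2\Gamma+1$, $\overline Y\ge\gamma/2$. On $\Omega$ the data stay in this region even after a photon is added at $z$. There $w^z\le C/M$ and
$$|w^z(u)-w(u)|\le\frac CM\Big(|\Delta^z(u)|+\frac1M\sum_{u'}|\Delta^z(u')|+\frac{\mathbf 1_{\mathbf U}(z)}M\Big).$$

Now $\nabla_z\widehat f_1=w^z(z)\mathbf 1_{\mathbf U}(z)+\sum_u(w^z(u)-w(u))Y(u)$. Using (6) and Hölder's inequality, we get $\|\nabla_z\widehat f_1(x)\|_2\le J(z-x)$, where
$$J(z)=C\Big(\frac{\mathbf 1_{\mathbf U}(z)}M+\kappa(z)+\frac1M\sum_{u\in\mathbf U}\kappa(z-u)+\frac{\mathbf 1\{|z|\le r+s\}}n\Big).$$
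The last term accounts for the complement of $\Omega$. Clearly $\|J\|_1\le C$.

Integrating the derivative formula in (5) along $f_t$ gives
$$|\mathbb E_f\widehat f_1(x)-\lambda-b(\lambda)|\le C/d_n .$$
The Poincaré inequality and Young's inequality give
$$\operatorname{Var}\widehat f_G(x_0)\le\Gamma\|G*J\|_2^2\le\Gamma\|G\|_2^2\|J\|_1^2\le Cd_n^{-2}.$$
Together these prove the upper bound.

*The brightness test.* On $\Omega$ we have $w(u)=(1+o(1))/M$ for $u\ne0$, and $w(0)\le C/M$. Hence $\widehat f_1\le\Gamma+o(1)<15$. By a union bound over at most $n$ pixels, the test is passed outside a negligible event. The outputs with and without the test are bounded by the largest count, so their risks differ by $O(n^{-1})$. ∎

### 6.6 Proof of Theorem 5

By (1) and (5), $\mathbb E_\lambda\widehat f_G(x_0)/\lambda=\sum_{x\in\mathbf U}\mathbb E_\lambda w^x(x)$. As $\lambda\to0$ this tends to $\sum_xw^x(x)$ evaluated at $Y\equiv0$.

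With a single photon at $x$, the window mean is $1/M$. The unnormalized weight of $u=0$ is $1$, and that of $u\ne0$ is $\psi(\kappa(x)+\kappa(x-u))$, where
$$\psi(t)=\exp\big(-\sqrt M\,(t-2/M)^+/\mu\big)\le1.$$
Put $\Sigma=\sum_{x\in\mathbf U\setminus\{0\}}\psi(\kappa(0)+\kappa(x))$. The term $x=0$ equals $1/(1+\Sigma)$, and every denominator is at most $M$. Hence
$$\Theta\ge\frac1{1+\Sigma}+\frac\Sigma M\ge\frac2{\sqrt M}-\frac1M.$$

For $\kappa_{\rm rect}$ we have $\psi(1/m)=q$ and $\psi(2/m)\le q^2$. For each $x$, at least $M-m$ shifts $u$ satisfy $\kappa(x-u)=0$.

Each of the $M-m$ points $x$ outside the patch thus contributes at most $q/(M-m)$. For $x$ in the patch, the denominator is at least $1+(M-m)q$. The numerator is $1$ if $x=0$, and at most $q^2$ otherwise. This proves (4).

When $M>2m$ we may choose $\mu$ so that $q=M^{-1/2}$. For fixed $m$, (4) then gives $\Theta\le(2+o(1))/\sqrt M$, which matches the lower bound. ∎
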